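\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Pure dynamic programming and the min cut problem]{The approximation ratio of pure dynamic programming for the min cut problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chaourar's linear time algorithm for the minimum cut problem (MIN CUT) in series parallel graphs obtains the optimal weight by a fixed sequence of additions and minima, that is, by a $(\min,+)$ circuit. We show how far such circuits can go. In the complete graph $K_n$, the best approximation ratio of a $(\min,+)$ circuit of size $s$ is $n^{(1/2+o(1))\log_2 n}$ whenever $n^5\le s\le 2^{n^{o(1)}}$. It remains $n^{\Theta(\log n)}$ up to size $2^{n^{\alpha}}$, for every fixed $\alpha<1/2$. Exact circuits need size $2^{\Omega(\sqrt n)}$ already in some graphs that become planar when one vertex is deleted.
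\end{abstract}

\maketitle

\section{Introduction}

Graphs are undirected and connected, and $\log$ is the binary logarithm. We treat edge sets as $0/1$ vectors, and $|a|$ is the sum of the entries of a vector $a$.

Given $G=(V,E)$ and positive weights $w$ on $E$, MIN CUT asks for the least weight $\lambda(w)$ of a cut $\delta(U)$, where $\emptyset\ne U\subsetneq V$. Chaourar \cite{Ch} solved two problems in linear time in series parallel graphs: MIN CUT, and the problem of finding a heaviest cut whose two sides are connected. The limits of the second result are known, since that problem is tractable for bounded treewidth \cite{Du} and NP-hard in planar graphs \cite{HV}. MIN CUT is polynomial in all graphs, so here the question concerns the method. The algorithm of \cite{Ch} uses no flows. It adds the weights of parallel edges, keeps the smaller of two weights in series, and takes the minimum over the trivial cuts that it meets. These operations depend on $G$ but not on $w$. They form a $(\min,+)$ circuit, the usual model of pure dynamic programming \cite{JeS,Ju}.

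Exponential lower bounds in this model and its $(\max,+)$ analogue are known for arborescences \cite{JeS}, spanning trees \cite{JS1}, independent sets \cite{Ko}, and connectivity problems parameterized by pathwidth \cite{KN}. Jukna and Seiwert \cite{JS2} proved the first lower bounds for approximation. In particular, a problem whose Boolean version needs large monotone circuits cannot be approximated within any ratio by small $(\min,+)$ circuits. This does not apply to MIN CUT, whose Boolean version is dual to graph connectivity. Moreover, if subtraction is available, maximum flows have circuits of polynomial size \cite{HS}. We know of no published superpolynomial lower bound for MIN CUT in the $(\min,+)$ model.

Our main result is that the best ratio of a circuit for $K_n$ is $n^{(1/2+o(1))\log n}$ for all sizes from $n^5$ to $2^{n^{o(1)}}$. So small circuits achieve a finite ratio, but no polynomial one. The lower bound persists if the output may be divided by a constant $M\le 2^{n^{o(1)}}$.

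The closest earlier arguments concern monotone depth. Karchmer and Wigderson \cite{KW} proved that connectivity between two given vertices needs depth $\Omega(\log^2n)$; see also \cite{GS} for the asymmetry between AND and OR in that problem. For connectivity of the whole graph, Goldmann and H\aa stad \cite{GH}, improving on Yao \cite{Ya}, proved that circuits of size $n^d$ need depth $\Omega(\log^2n/\log d)$. These bounds yield no superpolynomial ratio, because depth reduction loses a factor $\log s$ for circuits of size $s$. We follow \cite{KW} in playing paths against cuts.

We now fix the model. A \emph{circuit} $\Phi$ for $G$ is an acyclic network whose sources are variables $w_e$ or real constants, and whose other nodes compute the sum or the minimum of two inputs. Its \emph{size} is its number of nodes. It has \emph{ratio} $r$ if $\lambda(w)\le\Phi(w)\le r\lambda(w)$ for all positive $w$, and it is \emph{exact} if $r=1$. Replacing all constants by $0$ gives a circuit for $\lim_{c\to\infty}\Phi(cw)/c$, so we assume that all constants are $0$. By continuity, we may use nonnegative weights.

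A \emph{derivation} from a node $g$ is a tree obtained by unfolding the circuit from $g$ down to the sources, keeping both inputs at each copy of a sum and one input at each copy of a minimum. Its \emph{vector} $a\in\mathbb N^E$ counts the leaves labeled by each variable. If $Q_g$ is the set of these vectors, then $g$ computes $\min\{a\cdot w:a\in Q_g\}$. The vectors of the output node are said to be \emph{produced} by $\Phi$.

Section 2 gives the approximation algorithm and Section 3 the matching lower bound. Section 4 treats exact circuits in nearly planar graphs, and Section 5 concludes.

\section{MIN CUT can be approximated within $n^{(1/2+o(1))\log n}$}

The algorithm applies the series and parallel rules of \cite{Ch} through smaller and smaller sets of middle vertices. Sampling these sets is an idea of Ullman and Yannakakis \cite{UY}. It suffices to treat $K_n$, since missing edges can be given weight $0$.

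Let $n$ be large and $h=\lceil\log n\rceil$. Put $\ell_0=1$, $m_j=\lceil \ell_j/h\rceil$ and $\ell_{j+1}=2\ell_j-m_j+1$. Then $\ell_{j+1}\ge(2-1/h)\ell_j$, so
\[
\ell_j\ge 2^j\left(1-\frac j{2h}\right)\ge 2^{j-2}\qquad(0\le j\le h+2).
\]
A \emph{hub sequence} consists of vertex sets $Z_0,\dots,Z_{h+1}$ with $|Z_j|\le\lceil 3n\ln n/m_j\rceil$. It \emph{serves} a spanning tree $T$ if each $Z_j$ meets every path of $T$ with $m_j$ vertices.

Form each $Z_j$ from $\lceil 3n\ln n/m_j\rceil$ independent uniform vertices. A given tree fails to be served with probability at most $(h+2)n^2n^{-3}\le n^{-1/2}$. There are $n^{n-2}$ spanning trees, so some list of $2n$ hub sequences contains, for every tree, a sequence serving it. Fix such a list and a vertex $v_0$.

\medskip
\noindent HUBCUT Algorithm:\\
Input: Nonnegative weights $w$ on the edges of $K_n$.\\
Output: An estimate of $\lambda(w)$.\\
1) Set $C(v):=0$ for all $v\ne v_0$.\\
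2) For each hub sequence of the list, do steps 3--5.\\
3) Set $c_0(u,v):=w_{uv}$ for all $u\ne v$.\\
4) For $j=0,\dots,h+1$ and all $u\ne v$, set
\[
c_{j+1}(u,v):=c_j(u,v)+\sum_{z\in Z_j\setminus\{u,v\}}\min\{c_j(u,z),c_j(z,v)\}.
\]
5) Add $c_{h+2}(v_0,v)$ to $C(v)$ for all $v\ne v_0$.\\
6) Return $n^2\min_{v\ne v_0}C(v)$.
\medskip

The multiplication in step 6 is a repeated addition, so this is a circuit of size $O(n^4\log n)$.

\begin{thm}\label{upper}
HUBCUT has a ratio $r$ with $\log r\le\frac12\log^2n+O(\log n\log\log n)$.
\end{thm}

\begin{proof}
The edges of weight at least $\lambda/n^2$ meet every cut, so they contain a spanning tree $T$. Take a sequence serving $T$. We claim that $c_j(u,v)\ge\lambda/n^2$ whenever $u\ne v$ are at distance at most $\ell_j$ in $T$. This holds for $j=0$, and $c_{j+1}\ge c_j$. If the distance is $\ell$ with $\ell_j<\ell\le\ell_{j+1}$, then $2\ell_j-\ell+1\ge m_j$ consecutive inner vertices of the path are within $\ell_j$ of both ends. One of them lies in $Z_j$, which proves the claim. Since $\ell_{h+2}\ge n$, the output is at least $\lambda$.

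Now fix a minimum cut and any sequence. Let $b_j$ be the largest value of $c_j$ on a pair separated by the cut, so $b_0\le\lambda$. If $u$ and $v$ are separated, every $z$ is separated from one of them. Hence
\[
b_{j+1}\le(1+|Z_j|)\,b_j\le16h^22^{h-j}\,b_j .
\]
Some vertex is separated from $v_0$, so the output is at most $2n^3(16h^2)^{h+2}2^{h(h+1)/2}\lambda$.
\end{proof}

\section{Small circuits have no better ratio}

In this section $G=K_n$. We descend through a circuit while keeping a large set of cuts and a weighted set of Hamiltonian paths, until we reach one edge that belongs to all of them. Whenever the position of a vertex in the paths becomes predictable, we fix that position and put the vertex on the same side as a nearest fixed vertex. The distance between the two sides then shrinks by a factor of at most $2$ per vertex. Fixing a vertex at distance $\ell$ from another costs a factor of about $n/\ell$, and the product of these costs bounds the ratio from below. We need three lemmas.

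The first is the depth reduction of Valiant, Skyum, Berkowitz and Rackoff \cite{VSBR}. Let $Q_{g,f}$ be the set of vectors of derivations from $g$ in which one branch is stopped at a copy of the node $f$, this leaf not being counted. For a circuit of size $s$, the family $\mathcal Q$ of all sets $Q_g$ and $Q_{g,f}$ has at most $2s^2$ members.

\begin{lem}\label{split}
Let $Q\in\mathcal Q$ and $a\in Q$ with $|a|\ge2$. There are $Q_1,\dots,Q_5\in\mathcal Q$ and $a_i\in Q_i$ such that $Q_1+\dots+Q_5\subseteq Q$, $a=a_1+\dots+a_5$ and $|a_i|\le|a|/2$. Moreover, $Q_i=\{a_i\}$ whenever $|a_i|=1$.
\end{lem}

\begin{proof}
Take a derivation of $a$. Call a node of it heavy if it has more than $|a|/2$ counted variable leaves below it.

If $Q=Q_g$, a lowest heavy node is a sum $u=u_1+u_2$, and we use $Q_{g,u}$, $Q_{u_1}$, $Q_{u_2}$. If $Q=Q_{g,f}$, take the lowest heavy node on the stopped branch. It is a sum $u=u_1+u_2$ with $u_1$ on that branch, and we use $Q_{g,u}$, $Q_{u_1,f}$, $Q_{u_2}$. Only the last part can be too large, and then we split it as in the first case.

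Pad the list with $Q_{g,g}=\{0\}$. If $|a_i|=1$, replace $Q_i$ by its subset $\{a_i\}$, which is the set of a source.
\end{proof}

The second lemma concerns cuts, which we describe by colorings $y\in\{0,1\}^V$. Fix an integer $t\ge2$. A \emph{pattern} of width $j\le t$ assigns to $j$ vertices symbols from $\{0,1,*_1,\dots,*_t\}$. A coloring \emph{matches} the pattern if it agrees with it after each star is replaced by a suitable color, equal stars receiving equal colors. Given a set $Y$ of colorings, a pattern is \emph{forbidden} if no member of $Y$ matches it. It is \emph{minimal forbidden} if, in addition, no restriction of it to fewer vertices is forbidden. The proof below adapts Rossman's robust sunflower argument \cite{Ro}.

\begin{lem}\label{patterns}
Let $Y\ne\emptyset$ and $K\ge1$. Suppose that every pattern is either forbidden or matched by at least $2^{n-K}$ members of $Y$. Then there are at most $(16t^3K)^j$ minimal forbidden patterns of width $j\ge1$.
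\end{lem}

\begin{proof}
Put $L=8tK$, and suppose that there are more than $(t(t+2)L)^j$ of them. Write each as a tuple $(v_1,\dots,v_j)$ of vertices together with a word of $j$ symbols. Choose the most frequent word, and partition $V$ at random into $V_1,\dots,V_j$. For some partition, more than $L^j$ of the patterns have this word and satisfy $v_i\in V_i$ for all $i$. Let $\mathcal T$ be the family of their vertex sets.

Choose a maximal set $C$ contained in more than $L^{j-|C|}$ members of $\mathcal T$. The empty set qualifies, and $|C|<j$. Let $\mathcal T'=\{T\setminus C:C\subseteq T\in\mathcal T\}$. By maximality, each nonempty set $B$ lies in at most a fraction $L^{-|B|}$ of the members of $\mathcal T'$.

The chosen patterns containing $C$ have a common restriction to $C$, and it is not forbidden. So some coloring $\sigma$ of $C$ matches this restriction and has the property that a uniform extension $y$ of $\sigma$ lies in $Y$ with probability at least $2^{-K}$. Give colors to all stars consistently with $\sigma$. This prescribes a color for each $V_i$. Let $R$ be the set of vertices outside $C$ on which $y$ takes the prescribed color. It contains each such vertex independently with probability $1/2$. If $y\in Y$, then $R$ contains no member of $\mathcal T'$.

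By Janson's inequality \cite[Theorem 2.14]{JLR}, the last event has probability at most $e^{-1/(2\eta)}$, where
\[
\eta=\frac{\sum_{T\cap T'\ne\emptyset}\Pr[T\cup T'\subseteq R]}{\left(\sum_T\Pr[T\subseteq R]\right)^2}
\le\sum_{i\ge1}\binom ji\left(\frac2L\right)^i\le\frac{4t}L=\frac1{2K}.
\]
Here $T,T'$ range over $\mathcal T'$, with $T=T'$ allowed. Thus $2^{-K}\le e^{-K}$, a contradiction.
\end{proof}

The third lemma concerns paths. It is a variant of the density restoring step of lifting theorems \cite{GPW}, with a weight that depends on distances. A \emph{layout} is an injection $\rho:I\to\{1,\dots,n\}$ with $I\subseteq V$. The distance between two of its vertices is the absolute difference of their positions. An \emph{ordering} $x$ is a layout of all of $V$, and $H_x$ is the corresponding Hamiltonian path.

Fix an integer $D\ge2$. For $v\in I$, let $g_v$ be the distance from $v$ to the preceding vertex of $I$, capped at $D$, with $g_v=D$ for the first vertex. Put
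\[
\Psi(\rho)=\prod_{v\in I}\frac{2D}{g_v}.
\]
Adding one vertex splits a gap, possibly an infinite one, of capped length $g$ into gaps of capped lengths $g'$ and $g''$. This multiplies $\Psi$ by $2Dg/(g'g'')$. Since $\max(g',g'')\le g\le2\max(g',g'')$, the new layout $\rho'$ satisfies
\begin{equation}\label{step}
\frac{2D}{\ell}\le\frac{\Psi(\rho')}{\Psi(\rho)}\le\frac{4D}{\ell},
\end{equation}
where $\ell=\min(g',g'')$ is the distance from the new vertex to $I$, capped at $D$.

Let $\mu$ be a nonzero nonnegative function on orderings, and let $\mu[\rho]$ be its sum over the orderings extending $\rho$. The \emph{score} of $\rho$ is
\[
\mu[\rho]\,(n/3)^{|I|}/\Psi(\rho).
\]
We say that $\mu$ is \emph{spread over} $\rho$ if all orderings in its support extend $\rho$ and no extension of $\rho$ has a larger score. From $n!/(n-i)!\ge(n!)^{i/n}\ge(n/3)^i$ we get
\begin{equation}\label{score}
\text{score}(\rho)\le\frac{n!\,\max\mu}{\Psi(\rho)}.
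\end{equation}

\begin{lem}\label{close}
Let $\mu$ be spread over $\rho$, where $|I|\le t$, $t\ge1+\ln n$ and $\gamma:=48t^2D/n\le1$. Let $v_1,\dots,v_j\notin I$ be distinct, with $j\le t$. Call $v_i$ close if it is at distance less than $D$ from $I\cup\{v_1,\dots,v_{i-1}\}$. In an ordering drawn proportionally to $\mu$, any $m$ prescribed vertices among the $v_i$ are all close with probability at most $13^j\gamma^m$.
\end{lem}

\begin{proof}
By spreadness and \eqref{step}, the vertices take given positions with probability at most $\prod_i12D/(n\ell_i)$, where $\ell_i$ is the capped distance from $v_i$ to $I\cup\{v_1,\dots,v_{i-1}\}$. Given the earlier positions, each value $\ell_i<D$ arises from at most $4t$ positions of $v_i$. So the $i$th factor sums to at most $48tD(1+\ln n)/n\le\gamma$ over the close positions, and to at most $12+\gamma\le13$ over all positions. Sum over the positions of $v_j,\dots,v_1$ in this order.
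\end{proof}

\begin{thm}\label{lower}
Let $n$ exceed a suitable absolute constant, and let $M\ge1$. Suppose that a circuit $\Phi$ of size $s$ for $K_n$ satisfies $M\lambda(w)\le\Phi(w)\le rM\lambda(w)$ for all positive $w$. Put
\[
t=\lceil\log^2n+\log M\rceil,\qquad q=\left\lfloor\log\frac n{t^{20}\log^2s}\right\rfloor .
\]
If $q\ge1$, then $rn^2\ge2^{q(q+1)/2}$.
\end{thm}

\begin{proof}
We may assume that $\log(rn^2)\le\log^2n$, so that $Mrn^2\le2^t$. Put $D=t2^q$ and $K=t^4\log s$. Then $\gamma\le48/(t^{17}\log^2s)$. As $t$ is large,
\begin{equation}\label{small}
208\,t^3K\sqrt\gamma\le\frac1{4t},
\end{equation}
and the number of patterns is at most $(1+n(t+2))^t\le2^{t^2}$.

For $Q\in\mathcal Q$, write $Q(x)=\min_{a\in Q}a\cdot H_x$. We maintain a set $Q\in\mathcal Q$, an integer $d\ge1$, a nonempty set $Y$ of colorings, a function $\mu$ and a layout $\rho$ of a set $I$, with the following properties.
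\begin{enumerate}
\item[(a)] For each $y\in Y$, some $a\in Q$ with $|a|=d$ is supported on the cut of $y$. If $d=1$, then $Q$ has only one member.
\item[(b)] $d\mu(x)\le Q(x)$ for all orderings $x$.
\item[(c)] $\mu$ is spread over $\rho$, and $|I|\le t$.
\item[(d)] All members of $Y$ agree on $I$. The set $I$ is listed so that each vertex within distance $2^q$ of an earlier one has the color of a nearest earlier one.
\end{enumerate}
Note that (a) and (b) imply $\mu\le1$.

\smallskip
\noindent\textbf{Start.} Let $Q$ be the set of produced vectors. For a nonconstant $y$, put weight $1$ on its cut and a very large weight elsewhere. Then $\lambda\le n^2/4$, so some $a\in Q$ is supported on this cut and has $|a|\le rMn^2/4$. Let $d$ be the most frequent value of $|a|$, and let $Y$ consist of the corresponding colorings. Then $|Y|\ge2^{n-t-1}$.

Since $\lambda(H_x)=1$, we have $Q(x)\ge M$ for all $x$. In particular $d\ge2$, as no edge lies in all Hamiltonian paths. Take $\mu=M/d$ everywhere and $I=\emptyset$. By \eqref{score}, $\mu$ is spread over the empty layout, whose score is at least $4\,n!/(rn^2)$.

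\smallskip
\noindent\textbf{One round.} While $d\ge2$, we perform the six steps below. They at least halve $d$, so there are at most $t$ rounds. Each round divides $|Y|$ by at most $s^{10}2^{2t^2}$, and $K\ge t+1+t(10\log s+2t^2)$.

1) Apply Lemma \ref{split} to the vector of each $y\in Y$. Keep the colorings that give the most frequent list $(Q_i,d_i)_{i\le5}$, where $d_i=|a_i|$. This divides $|Y|$ by at most $(2s^22^t)^5$.

2) Fix $\theta=2^{-t^2-1}|Y|$. While some pattern is matched by a positive number, smaller than $\theta$, of the remaining colorings, delete those colorings. Each pattern is used at most once, so $Y$ stays nonempty. By the choice of $K$ we have $\theta\ge2^{n-K}$, so Lemma \ref{patterns} now applies.

3) Call a pattern on vertices outside $I$ \emph{local} for $x$ if, in $x$, each vertex with symbol $0$ or $1$ is at distance less than $D$ from $I$, and any two vertices with the same star are at distance less than $D$. Set $\mu(x):=0$ whenever some forbidden pattern is local for $x$.

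Restrictions of local patterns are local, so only minimal forbidden patterns matter. In such a pattern no star occurs exactly once, since that vertex could be dropped. If the pattern is local and has width $j$, all its vertices except the first one of each star are close. These are at least $j/2$ prescribed vertices. By Lemmas \ref{patterns} and \ref{close} and by \eqref{small}, the fraction of the total mass of $\mu$ that we remove is at most
\[
\sum_{j\ge1}(16t^3K)^j\,13^j\gamma^{j/2}\le\frac1{2t}.
\]

4) We have $d\mu(x)\le Q(x)\le\sum_iQ_i(x)$, and $Q_i(x)=0$ if $d_i=0$. So we can write $d\mu=\sum_{d_i>0}d_i\mu_i$ with $0\le d_i\mu_i(x)\le Q_i(x)$. As $\sum d_i=d$, some $\mu_i$ has at least the total mass of $\mu$. Replace $(Q,d,\mu)$ by $(Q_i,d_i,\mu_i)$. This preserves (a) and (b), and the support of $\mu$ does not grow.

5) Choose a layout $\rho'$ of maximum score among $\rho$ and its extensions, and let $I'$ be its domain. Set $\mu(x):=0$ unless $x$ extends $\rho'$. Then $\mu$ is spread over $\rho'$. Only step 3 ever lowers the score, and $(1-\frac1{2t})^t\ge\frac12$. Hence the score is still at least $n!/(rn^2)$, and \eqref{score} gives
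\begin{equation}\label{psi}
2^{|I'|}\le\Psi(\rho')\le rn^2\le2^t .
\end{equation}

6) Divide $I'$ into \emph{chains} by cutting it at each gap longer than $2^q$. Every chain has diameter less than $D$. Define a pattern on $I'\setminus I$ as follows. A chain disjoint from $I$ receives a star of its own. In any other chain, take the new vertices one at a time, and give each the color of a nearest vertex of the chain that is already colored.

This pattern is local for the orderings in the support of $\mu$. These survived step 3, so the pattern is matched by at least $\theta$ members of $Y$. Keep at least $2^{-t}\theta$ of them that agree on $I'$. Append the new vertices to the list in the order of treatment, and replace $(\rho,I)$ by $(\rho',I')$. Vertices within distance $2^q$ lie in one chain, so (d) holds. Property (c) holds by step 5.

\smallskip
\noindent\textbf{End.} When $d=1$, the set $Q$ consists of a single edge $uv$. By (b), $u$ and $v$ are consecutive in every ordering in the support of $\mu$. Since $13^2\gamma<1$, Lemma \ref{close} forces $u,v\in I$. By (a), they have different colors.

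Let $\Delta_i$ be the least distance between two vertices of different colors among the first $i$ vertices of the list, capped at $2^q$. It falls from $\Delta_0=2^q$ to $1$. Suppose that $\Delta_i<\Delta_{i-1}$. The $i$th vertex is then at distance $\Delta_i$ from an earlier vertex of the other color. By (d), it is at distance at most $\Delta_i$ from an earlier vertex of its own color. Hence $\Delta_{i-1}\le2\Delta_i$.

It follows that the first indices $i$ with $\Delta_i<2^p$, for $p=1,\dots,q$, are distinct. By \eqref{step}, adding the corresponding vertex multiplies $\Psi$ by at least $2D/2^p\ge2^{q+1-p}$, and no vertex decreases $\Psi$. So $\Psi(\rho)\ge2^{q(q+1)/2}$, and \eqref{psi} completes the proof.
\end{proof}

Let $r(n,s)$ be the best ratio of a circuit of size at most $s$ for $K_n$.

\begin{cor}\label{main}
If $n^5\le s\le2^{n^{o(1)}}$, then $r(n,s)=n^{(1/2+o(1))\log n}$. If $0<\alpha<1/2$ is fixed and $s\le2^{n^\alpha}$, then
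\[
r(n,s)\ge n^{((1-2\alpha)^2/2-o(1))\log n}.
\]
Both lower bounds hold even if the output is divided by a constant $M$ with $1\le M\le2^{n^{o(1)}}$.
\end{cor}

\begin{proof}
In Theorem \ref{lower} we have $t=n^{o(1)}$. So $q=(1-o(1))\log n$ in the first case and $q\ge(1-2\alpha-o(1))\log n$ in the second. The upper bound is Theorem \ref{upper}.
\end{proof}

Sparsity does not remove the obstacle.

\begin{cor}
Fix $\alpha<1/4$. For infinitely many $n$, there is a cubic graph on $n$ vertices for which every circuit of size at most $2^{n^\alpha}$ has ratio $n^{\Omega(\log n)}$.
\end{cor}

\begin{proof}
Replace each vertex of $K_k$ by a cycle of length $k-1$, obtaining a cubic graph with $n=k(k-1)$. Give every cycle edge the total weight of the original edges. The minimum cut weight is then that of $K_k$. So a circuit for the cubic graph yields one for $K_k$ with the same ratio and $O(k^2)$ more nodes. Apply Corollary \ref{main}.
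\end{proof}

\section{Exact circuits are exponential for apex graphs}

Planar graphs still have exact circuits of polynomial size. A minimum cut is a shortest cycle of the dual, and the shortest cycle through an edge is found by deleting that edge and running the Floyd--Warshall algorithm. One more vertex changes this. A graph is \emph{apex} if the deletion of some vertex makes it planar.

Take the plane $k\times k$ grid and subdivide each edge three times. Call the resulting vertices \emph{sites}. In each face, including the outer one, add a \emph{face vertex} adjacent to all sites on its boundary. Finally, add a vertex $o$ adjacent to all sites. This gives an apex graph $G_k$ with at most $8k^2$ vertices.

\begin{thm}\label{apex}
For $k\ge17$, every exact circuit for $G_k$ has size at least $\frac18(1+2^{-16})^{\lfloor k/17\rfloor}$.
\end{thm}

\begin{proof}
Consider an exact circuit of size $s$. The support of each produced vector contains a cut, as we see by putting weight $0$ on the support and $1$ elsewhere. Next, let $\Omega$ be a cut with connected sides. Weight $1$ on $\Omega$ and a large weight elsewhere yield a produced vector $a$ supported on $\Omega$ with $|a|\le|\Omega|$. As $\Omega$ contains no smaller cut, $a=\Omega$.

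Fix a derivation of each such $\Omega$. A node of this derivation \emph{splits} a vertex $v$ if some, but not all, of the edges of $\Omega$ at $v$ occur below it.

\smallskip
\noindent\textbf{A family of cuts.} A \emph{cell} is either a single grid vertex or the three subdivision vertices of one grid edge. Partition the sites into four independent \emph{classes}: the grid vertices, and the first, second and third subdivision vertices. Each class meets each cell at most once.

Let $\mathcal F$ consist of the sets $U$ that omit $o$, contain all face vertices, and meet every cell of size three. Both sides of $\delta(U)$ are connected: $U$ through the dual of the grid, and its complement through $o$. A site $v$ is \emph{free} for $U$ if $U\triangle\{v\}\in\mathcal F$.

Let $U_0$ consist of the face vertices and the first and third subdivision vertices. Draw $U\in\mathcal F$ with probability proportional to $\varepsilon^{|U\triangle U_0|}$, where $\varepsilon=2^{-16}$. The cells are then independent. Put $m=\lfloor k/17\rfloor$.

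\smallskip
\noindent\textbf{Claim 1.} \emph{With probability at least $1/2$, some node of the derivation of $\delta(U)$ splits at least $m$ free sites of one class.}

Call a grid vertex good if $U$ agrees with $U_0$ on its cell and on the cells of the edges leaving it upward and to the right. Grid vertices are bad independently, each with probability at most $13\varepsilon<2^{-12}$. A king path is a path of grid vertices in which diagonal steps are allowed. The probability that some king path on $k$ vertices has at least $k/2$ bad vertices is at most $k^28^{k-1}2^k2^{-6k}\le1/2$. Suppose that this does not occur.

A set that meets all left--right paths of the grid contains a top--bottom king path. So no set of at most $k/2$ vertices meets all good left--right paths. By Menger's theorem, there are at least $k/2$ disjoint good left--right paths. The same holds for top--bottom paths. The subdivisions of all these paths form a graph $W$ whose vertices are free and whose edges belong to $\delta(U)$.

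For $v\in V(W)$, let $T_v$ be the smallest subtree of the derivation containing the leaves of the edges of $W$ at $v$. These subtrees define a tree decomposition of $W$. The unions of one left--right path and one top--bottom path are connected and pairwise intersecting. By the Helly property of subtrees, some bag meets all these unions. This bag meets all the paths of one direction, so it has at least $k/2>8m$ vertices.

The bag of a leaf has at most two vertices. Each vertex in the bag of an inner node is split by one of its at most two children. So some node splits more than $4m$ free sites, which proves the claim.

\smallskip
For each $U$ as in Claim 1, choose such a node and a set $J(U)$ of $m$ free sites of one class that it splits. Label $U$ by this class and by the node of the circuit of which the chosen node is a copy. There are at most $4s$ labels. The \emph{cube} of $U$ is $\{U\triangle J:J\subseteq J(U)\}$. It lies in $\mathcal F$ and has probability at least $(1+\varepsilon)^m\Pr[U]$.

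\smallskip
\noindent\textbf{Claim 2.} \emph{Distinct sets $U,U'$ with the same label have disjoint cubes.}

Otherwise $Z=U\triangle U'$ lies in $J(U)\cup J(U')$, and hence in one class. Then $U\cap U'\in\mathcal F$. So $U\cap U'$ and $V\setminus(U\cup U')$ induce connected subgraphs, which we call the shores. Each $z\in Z$ has edges to both shores and no other edges. Its edges to one shore lie in $\delta(U)\setminus\delta(U')$, and its edges to the other lie in $\delta(U')\setminus\delta(U)$.

Let $A$ and $A'$ be the edge sets below the two chosen nodes. Exchanging the two subtrees shows that
\[
N=A\cup(\delta(U')\setminus A')\quad\text{and}\quad N'=A'\cup(\delta(U)\setminus A)
\]
are supports of produced vectors. Neither contains an edge inside a shore. If $z\in Z\cap J(U)$, then each of $N,N'$ omits an edge of $\delta(U)$ at $z$, and similarly for $U'$. So every $z\in Z$ stays joined to a shore in both $G_k-N$ and $G_k-N'$.

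Fix $z\in Z$, say in $J(U)$, and an edge of $\delta(U')$ at $z$. One of $N,N'$ omits this edge. After the deletion of that set, $z$ is joined to both shores, so the graph stays connected. This is impossible, since the set contains a cut. The claim follows.

\smallskip
By Claim 2, the sets with a given label have total probability at most $(1+\varepsilon)^{-m}$. Claim 1 now gives $1/2\le4s(1+\varepsilon)^{-m}$.
\end{proof}

The order of the exponent is optimal. Apex graphs have treewidth $O(\sqrt n)$ by the planar separator theorem \cite{LT}, so the usual recursion over the colorings of the bags gives exact circuits of size $2^{O(\sqrt n)}$.

\section{Conclusion}

Additions and minima, which solve MIN CUT in linear time in series parallel graphs, need $2^{\Theta(\sqrt n)}$ operations in the worst apex graphs. In complete graphs, with a budget between $n^5$ and $2^{n^{o(1)}}$ operations, their best approximation ratio is $n^{(1/2+o(1))\log n}$. Our proof does not decide whether the ratio stays superpolynomial for size $2^{n^\alpha}$ with $1/2\le\alpha<1$, or when the output may be divided by an arbitrarily large constant.

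\begin{thebibliography}{99}

\bibitem{Ch} B. Chaourar, A linear time algorithm for a variant of the max cut problem in series parallel graphs, arXiv preprint, June 2016.

\bibitem{Du} G. L. Duarte et al., Computing the largest bond and the maximum connected cut of a graph, \emph{Algorithmica} 83 (2021).

\bibitem{GH} M. Goldmann and J. H\aa stad, Monotone circuits for connectivity have depth $(\log n)^{2-o(1)}$, \emph{SIAM J. Comput.} 27 (1998).

\bibitem{GPW} M. G\"o\"os, T. Pitassi and T. Watson, Query-to-communication lifting for BPP, \emph{SIAM J. Comput.} 49 (2020).

\bibitem{GS} M. Grigni and M. Sipser, Monotone complexity, in \emph{Boolean Function Complexity}, Cambridge University Press, 1992.

\bibitem{HV} D. J. Haglin and S. M. Venkatesan, Approximation and intractability results for the maximum cut problem and its variants, \emph{IEEE Trans. Comput.} 40 (1991).

\bibitem{HS} C. Hertrich and L. Sering, ReLU neural networks of polynomial size for exact maximum flow computation, \emph{Proc. IPCO}, 2023.

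\bibitem{JLR} S. Janson, T. \L uczak and A. Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.

\bibitem{JeS} M. Jerrum and M. Snir, Some exact complexity results for straight-line computations over semirings, \emph{J. ACM} 29 (1982).

\bibitem{Ju} S. Jukna, Lower bounds for tropical circuits and dynamic programs, \emph{Theory Comput. Syst.} 57 (2015).

\bibitem{JS1} S. Jukna and H. Seiwert, Greedy can beat pure dynamic programming, \emph{Inform. Process. Lett.} 142 (2019).

\bibitem{JS2} S. Jukna and H. Seiwert, Approximation limitations of pure dynamic programming, \emph{SIAM J. Comput.} 49 (2020).

\bibitem{KW} M. Karchmer and A. Wigderson, Monotone circuits for connectivity require super-logarithmic depth, \emph{SIAM J. Discrete Math.} 3 (1990).

\bibitem{KN} K. Kluk and J. Nederlof, Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width, arXiv:2512.23121.

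\bibitem{Ko} T. Korhonen, Lower bounds on dynamic programming for maximum weight independent set, arXiv:2102.06901.

\bibitem{LT} R. J. Lipton and R. E. Tarjan, A separator theorem for planar graphs, \emph{SIAM J. Appl. Math.} 36 (1979).

\bibitem{Ro} B. Rossman, The monotone complexity of $k$-clique on random graphs, \emph{SIAM J. Comput.} 43 (2014).

\bibitem{UY} J. D. Ullman and M. Yannakakis, High-probability parallel transitive-closure algorithms, \emph{SIAM J. Comput.} 20 (1991).

\bibitem{VSBR} L. G. Valiant, S. Skyum, S. Berkowitz and C. Rackoff, Fast parallel computation of polynomials using few processors, \emph{SIAM J. Comput.} 12 (1983).

\bibitem{Ya} A. C. Yao, A lower bound for the monotone depth of connectivity, \emph{Proc. FOCS}, 1994.

\end{thebibliography}

\end{document}
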